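\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\UU}{\mathbf{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}

\title{An Exponential Separation between Independent and Committed Exploration in Multi-Agent Fitted Q-Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Value-based cooperative multi-agent reinforcement learning relies on compact representations of the joint action-value function. Mahajan et al.\ \citep{maven} showed that the representation used by QMIX interacts badly with exploration, and proposed a shared latent variable and an ensemble of monotonic value functions as a remedy. We determine how general the problem is and prove that these two ingredients can remove it. Our setting is fitted $Q$-iteration in fully observed games, with unlimited data, the squared temporal-difference loss and a separate fit at each state. Fix the number of actions per agent and $\epsilon\in(0,1)$. We prove that \emph{any} value class that contains the zero function, and learns near-optimal policies in all two-step games from every fixed independent $\epsilon$-greedy behaviour policy, has VC dimension exponential in the number of agents $n$. For binary actions the exponent tends to that of a lookup table as $\epsilon\to0$. We also prove a weaker, qualitative obstruction for on-policy learning. In contrast, if one shared bit decides when the agents explore, the maximum of two monotonic functions, with $O(n)$ parameters, reproduces value iteration exactly in every game. With $Z$ committed behaviours and one uniform behaviour, $Z+1$ monotonic functions suffice, and for large $n$ they are necessary for off-policy optimality.
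\end{abstract}

\section{Introduction}

In cooperative \emph{multi-agent reinforcement learning} (MARL), $n$ agents with $k$ actions each have $k^n$ joint actions, so their joint action values cannot be tabulated. Methods such as VDN \citep{vdn} and QMIX \citep{qmix} fit a compact model to temporal-difference targets instead, usually on data in which each agent explores independently with probability $\epsilon$. In doing so they lose a basic guarantee of $Q$-learning \citep{watkins}: that any behaviour policy which keeps trying every action leads to an optimal policy.

Mahajan et al.\ \citep{maven} made this loss precise for QMIX. They gave matrix games in which its monotonic fit prefers a suboptimal action however long it explores. Their algorithm, MAVEN, lets the agents commit to a joint behaviour through a shared latent variable and learns several monotonic value functions, which we call \emph{modes}. Their work leaves two questions open. The first, which they raise as future work, is whether other methods suffer in the same way. The second is whether a shared latent variable achieves anything that a better architecture could not.

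Since then, many richer architectures have been proposed \citep{qtran,qplex,dcg,qfix}, and several methods have been shown to fail one at a time \citep{wqmix,wang,gvr,tao}. Classes that represent every joint value function are known to succeed \citep{wang}, but they are as large as a table. Counting does not settle what happens in between. A small class cannot represent all value functions, but it only has to get the best action and its value right, and these take $n+1$ numbers to describe.

We answer both questions for fitted $Q$-iteration with unlimited data, in fully observed games and with a separate fit at each state.
\begin{itemize}
\item \textbf{No compact architecture is reliable under independent exploration.} Fix $k$ and $\epsilon\in(0,1)$, and let $n$ be large. Every class of subexponential dimension that contains the zero function loses a constant fraction of the reward scale in some game of at most two steps, under some fixed $\epsilon$-greedy behaviour policy. So does every such class made of subexponentially many modes, whatever its dimension (Theorem~\ref{thm:off}).
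\item \textbf{On-policy learning is obstructed too.} Consider a class of subexponential dimension that contains the additive functions, or the indicator of one joint action. It either has a suboptimal fixed point in some game or sometimes makes its policy worse (Theorem~\ref{thm:on}).
\item \textbf{One shared bit removes the exponential cost.} If the agents all explore or all exploit, a class with two modes and $O(n)$ parameters is exactly optimal in every game, on-policy or off-policy (Theorem~\ref{thm:upper}). For large $n$, no class with one mode that contains the zero function has this off-policy guarantee (Theorem~\ref{thm:modes}).
\end{itemize}

The lower bounds cannot use a fixed payoff matrix, since a class could simply contain it. We build the hard games from the class itself, by repeatedly perturbing its own fits and feeding them back as payoffs.

\section{Background}

\paragraph{Games.} We study finite, fully observed cooperative Markov games, a special case of Dec-POMDPs. Each of $n$ agents has an action set $U$ of size $k\ge2$. Joint actions are written $u=(u^1,\dots,u^n)\in\UU=U^n$, and $N=k^n$. We write $d(u,w)$ for the Hamming distance, $A(u,w)=n-d(u,w)$ for the number of agreements, and $\one_v$ for the indicator of $v$.

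A \emph{matrix game} has one step and payoff $Q\in\mathbb{R}^{\UU}$. A \emph{short game} is deterministic and undiscounted, with at most two steps and two nonterminal states. The \emph{relative loss} of a policy is the optimal return minus its return, divided by $\max\{1,\max|r|\}$, where $r$ is the reward function.

\paragraph{Value classes.} An architecture determines the set $\F\subseteq\mathbb{R}^{\UU}$ of joint value functions that it can output at a state. Let $\dim\F$ be the maximum over thresholds $\theta$ of the VC dimension of the sets $\{f>\theta\}$, $f\in\F$. A model with $p$ real parameters that is evaluated with $t$ arithmetic operations, comparisons and exponentials has dimension $O(p^2t^2)$ \citep[Theorem 8.14]{ab}. Standard networks of polynomial size therefore have polynomial dimension.

A function is \emph{monotonic} if it has the QMIX form $\varphi(q_1(u^1),\dots,q_n(u^n))$, with $\varphi$ nondecreasing in each argument. Let $\M_m$ be the set of pointwise maxima of $m$ monotonic functions, the modes. The mixers $\varphi$ are otherwise unrestricted.

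\paragraph{Fitted $Q$-iteration.} A \emph{visitation} is a distribution $\mu$ on $\UU$ with full support. Let $\mu_{\min}$ be its smallest probability, and put
\[
|x|_\mu^2=\sum_{w\in\UU}\frac{\mu(w)}{\mu_{\min}}\,x(w)^2 .
\]
For $\kappa\ge1$, a \emph{$\kappa$-fit} of a target $Q$ under $\mu$ is a pair $(g,b)$ with $g\in\F$, $b\in\argmax g$, and $|g-Q|_\mu\le\kappa|f-Q|_\mu$ for all $f\in\F$. Least squares is the case $\kappa=1$. A minimiser of the squared loss reweighted by factors in $[\alpha,1]$ is an $\alpha^{-1/2}$-fit. Throughout, $\lambda=1+\kappa$.

A \emph{$\kappa$-fitting rule} $\Pi$ is any map that assigns a $\kappa$-fit to each $(Q,\mu)$. Such rules exist when $\F$ is closed and nonempty, and they may use $Q$ to break ties favourably. Following \citep{wang,wqmix}, we model learning with unlimited data by the iteration
\begin{equation}\label{eq:fqi}
\begin{gathered}
y_t(s,u)=r(s,u)+\gamma\,\mathbb{E}[V_t(s')\mid s,u],\qquad (g,b)=\Pi\big(y_t(s,\cdot),\mu_{t,s}\big),\\
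V_{t+1}(s)=g(b),\qquad \pi_{t+1}(s)=b .
\end{gathered}
\end{equation}
Here $\mu_{t,s}$ is the distribution of joint actions in the data at state $s$, and terminal states have value zero.

\paragraph{Independent exploration.} An \emph{independent scheme with bias $\rho\in(0,1)$} assigns to each greedy joint action $a$ a product visitation $\mu_a=\bigotimes_i p_i(\cdot\mid a)$ such that $\min_j p_i(j\mid a)\le\rho\,p_i(a^i\mid a)$ for every agent $i$. Independent $\epsilon$-greedy exploration is the case
\[
\mu_a(w)\propto\rho^{-A(w,a)},\qquad \rho=\frac{\epsilon}{k-(k-1)\epsilon}\le\epsilon .
\]

\section{Analysis}

We first consider learning from a fixed behaviour policy. With $\mathrm{KL}$ the divergence between Bernoulli distributions, define
\[
c(k,\rho)=\max_{0<\theta<1/k}\ \min\Big\{\mathrm{KL}\big(\theta\,\|\,1/k\big),\ \frac{\theta}{2}\ln\frac1\rho\Big\}>0 .
\]

\begin{theorem}[Independent visitation]\label{thm:off}
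Fix $k\ge2$, $\rho\in(0,1)$, $\kappa\ge1$ and $0<c'<c(k,\rho)$, and let $n$ be sufficiently large. Suppose that $0\in\F$ and that either
\[
\dim\F\le e^{c'n}\qquad\text{or}\qquad \F\subseteq\M_m\ \text{ with }\ m\le e^{c'n}.
\]
Then for every $\kappa$-fitting rule and every independent scheme with bias $\rho$, there are a short game and a joint action $a$ with the following property. If \eqref{eq:fqi} uses $\mu_a$ at every state and iteration, then from any initial values every policy $\pi_t$ with $t\ge2$ has relative loss at least $1/(360\lambda^3)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:off}.\end{proof}

The loss does not depend on $n$, $k$ or $\rho$, and we have not optimised it. The first alternative does not ask $\F$ to be factored, so it also applies to centralised networks.

As $\rho\to0$, the rate $c(k,\rho)$ tends to $\ln\frac{k}{k-1}$. For binary actions and any $\delta>0$, a small enough fixed $\epsilon$ therefore forces dimension at least $2^{(1-\delta)n}$, while a table has dimension $2^n$. At the customary $\epsilon=0.05$, the bound for binary actions and large $n$ exceeds $2^{0.39n}$.

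The proof isolates what $Q$-learning needs from a single fit, and the feature of independent exploration that makes this expensive.

\begin{definition}[Accuracy]
A fit $(g,b)$ of $Q$ is \textbf{$\Delta$-accurate} if $Q(b)\ge\max Q-\Delta$ and $|g(b)-\max Q|\le\Delta$. The class $\F$ is $\Delta$-accurate on a family $\E$ of visitations if every $Q\in[-1,1]^{\UU}$ has at least one $\Delta$-accurate $\kappa$-fit under every $\mu\in\E$.
\end{definition}

Accuracy places no requirement on how well the other actions are estimated. The value of the greedy action matters because it is bootstrapped: an error in it causes a wrong decision one step earlier (Lemma~\ref{lem:reduce}).

\begin{definition}[Unevenness]
Let $K>1$. The \textbf{light set} of a visitation $\mu$ is $L_\mu=\{w:\mu(w)<K^2\mu_{\min}\}$. A finite family $\E$ is \textbf{$K$-uneven} if there is a distribution over $\mu\in\E$ such that $\Pr[w\in L_\mu]\le1/K$ for every $w\in\UU$.
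\end{definition}

\begin{theorem}[Uneven visitation]\label{thm:uneven}
Let $\Delta=1/(120\lambda^3)$. Suppose that $0\in\F$ and that $\F$ is $\Delta$-accurate on a $K$-uneven family. Then for every integer $1\le T\le\Delta K/4$, the sets $\{f>1/(4\lambda)\}$, $f\in\F$, include at least
\[
\Big(\frac{K}{64\lambda^2T}\Big)^{T}
\]
distinct nonempty sets of size at most $32\lambda^2T$. In particular, $\dim\F\ge\lfloor\Delta K/4\rfloor/\log_2(N+1)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:uneven}.\end{proof}

The idea is that an accurate class can be used as a memory. Take $f\in\F$ and make a least visited action $u$ optimal by raising that single entry. Accuracy forces the new fit to be large at $u$. But $f$ itself fits the new payoff almost perfectly, so the new fit must also stay very close to $f$ outside the light set. It has recorded $u$ and retained what was recorded before.

This operation raises the maximum by a constant, so on its own it could be used only a bounded number of times. A second fit, to a clipped payoff, restores the maximum while keeping $u$ large. Unevenness lets us repeat the pair of operations $\Omega(K)$ times, with many choices of $u$ each time. Independent schemes are $e^{c(k,\rho)n}$-uneven, which gives Theorem~\ref{thm:off}.

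We next let the data follow the learner. An \emph{on-policy round} in a short game starts from a deterministic policy $\pi$ and fixes the $\epsilon$-greedy visitation $\mu_{\pi(s)}$ at each state $s$. It runs \eqref{eq:fqi} to convergence, which takes two iterations, and returns the resulting policy.

\begin{theorem}[On-policy visitation]\label{thm:on}
Fix $\epsilon\in(0,1)$ and $\kappa\ge1$, let $c_0=\min\{\frac1{250},\frac1{21}\ln\frac1\epsilon\}$, and let $n$ be sufficiently large and $k\ge2$ arbitrary. Suppose that $\dim\F<e^{c_0n}$ and that, for some $v\in\UU$, the class $\F$ contains $\one_v$ or the additive function $A(\cdot,v)/n$. Then for every $\kappa$-fitting rule at least one of the following holds:
\begin{enumerate}
\item[(a)] in some matrix game, a suboptimal joint action is a fixed point of the on-policy round;
\item[(b)] in some short game, an on-policy round strictly lowers the return of some policy.
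\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:on}.\end{proof}

Thus a compact class of this kind cannot reach the optimum of every game by monotone improvement. This result is qualitative. It gives no constant lower bound on the loss, and it does not exclude convergence through rounds that temporarily lower the return.

\section{Methodology}

We now keep the squared loss and change how the agents explore. At the start of an episode they draw a shared latent variable $z\in\{0,1,\dots,Z\}$. If $z=0$, every agent acts uniformly at random for the whole episode. Otherwise they follow a deterministic joint policy indexed by $z$. Provided that $\Pr[z=0]>0$, the pooled data at every reachable state have a visitation of the form
\begin{equation}\label{eq:committed}
\mu=(1-\epsilon)\,\nu+\epsilon\,\mathrm{Unif}(\UU),\qquad |\mathrm{supp}\,\nu|\le Z,\quad 0<\epsilon\le1,
\end{equation}
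where $\nu$ and $\epsilon$ may depend on the state. We call such a visitation \emph{$Z$-committed}. The case $Z=1$ uses one shared bit per episode. All but $Z$ joint actions are now equally light, so the argument of Theorem~\ref{thm:uneven} can protect only $Z$ recorded actions.

For the value function we use the class
\[
\Sp_m=\Big\{\max_{1\le j\le m}\big(\beta+c_j\one_{v_j}\big)\ :\ \beta\in\mathbb{R},\ c_j\ge0,\ v_j\in\UU\Big\}.
\]
Mode $j$ has utilities $q_i(u^i)=\one[u^i=v_j^i]$ and mixer $\beta+c_j\min_iq_i$, so $\Sp_m\subseteq\M_m$. A member is described by $m(n+1)+1$ numbers. To act greedily, each agent selects the first mode with the largest $c_j$ at the current state and maximises its own utility in that mode. Algorithm~\ref{alg} combines the two parts.

\begin{algorithm}[h]
\caption{Fitted $Q$-iteration with committed exploration}\label{alg}
\begin{algorithmic}
\STATE Initialise $V_0$ arbitrarily
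\FOR{$t=0,1,2,\dots$}
\STATE Choose any $Z$ deterministic joint policies (for $Z=1$, e.g., the current greedy policy)
\STATE In each episode draw a shared $z$; act uniformly if $z=0$ and follow policy $z$ otherwise
\STATE At each state $s$, fit $g\in\Sp_{Z+1}$ to $y_t(s,\cdot)$ by least squares on the pooled data
\STATE Set $V_{t+1}(s)=\max g$ and choose $\pi_{t+1}(s)\in\argmax g$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[$Z+1$ modes suffice]\label{thm:upper}
Let $0\le Z<N-1$ and $\eta\ge0$. Let $\mu$ be a visitation with $\mu(u)\le(1+\eta)^2\mu_{\min}$ for all but at most $Z$ joint actions. For every $Q\in\mathbb{R}^{\UU}$, every least-squares fit $(g,b)$ in $\Sp_{Z+1}$ satisfies
\[
g(b)=Q(b)\ge\max Q-\eta\,(\max Q-\min Q).
\]
In particular, under any sequence of $Z$-committed visitations, \eqref{eq:fqi} produces exactly the values of value iteration, together with policies that are greedy for its targets. In every finite discounted or finite-horizon game, $\pi_t$ is then optimal for all sufficiently large $t$.
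\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

No auxiliary joint critic and no reweighting are used. The number of modes cannot be reduced, even with arbitrary mixers.

\begin{theorem}[$Z$ modes do not suffice]\label{thm:modes}
Fix $Z\ge1$ and $\epsilon\in(0,1)$, and let $n$ be sufficiently large. Let $0\in\F\subseteq\M_Z$. For every least-squares fitting rule there are a short game and a fixed visitation of the form \eqref{eq:committed}, with this $\epsilon$, under which every $\pi_t$ with $t\ge2$ has relative loss at least $5^{-(Z+1)}/12$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:modes}.\end{proof}

Table~\ref{tab:summary} collects these results. Neither the shared variable nor a small ensemble is enough alone, but together they give exact optimality.

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Exploration & Number of modes needed\\
\midrule
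Independent $\epsilon$-greedy & $e^{\Theta(n)}$\\
One shared bit & exactly $2$\\
$Z$ committed behaviours and a uniform one & exactly $Z+1$\\
\bottomrule
\end{tabular}
\caption{The least $m$ for which least squares over some class $0\in\F\subseteq\M_m$ is optimal in all games under all behaviour policies of the given kind. Here $k$, $Z$ and $\epsilon\in(0,1)$ are fixed and $n$ is large. The upper bound in the first row holds because $\M_N$ contains every function.}
\label{tab:summary}
\end{table}

The theorems also locate, up to a logarithmic factor, how little bias makes independent $\epsilon$-greedy exploration expensive. If $\ln(1/\rho)\le2\ln(1+\eta)/n$, then Theorem~\ref{thm:upper} with $Z=0$ shows that $\Sp_1$ is $2\eta$-accurate. If $k$ is fixed and $\ln(1/\rho)=\omega(\log n/n)$, then the choice $\theta=1/(2k)$ shows that $e^{c(k,\rho)n}$ is superpolynomial. By Theorem~\ref{thm:uneven}, so is the dimension of any class with the accuracy and the zero function required there.

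\section{A Worked Example}

The mechanism can be checked by hand on the two-agent game in Table~\ref{tab:example}(a). Take the class $\Sp_2$, the greedy action $AA$ and $\epsilon=0.3$.

\begin{table}[h]
\centering
\begin{tabular}{c|ccc}
 & $A$ & $B$ & $C$\\\hline
$A$ & 8 & 7 & 0\\ $B$ & 0 & 0 & 0\\ $C$ & 0 & 0 & \textbf{10}\\
\multicolumn{4}{c}{(a)}
\end{tabular}\qquad
\begin{tabular}{c|ccc}
 & $A$ & $B$ & $C$\\\hline
$A$ & \textbf{8} & 7 & 0.36\\ $B$ & 0.36 & 0.36 & 0.36\\ $C$ & 0.36 & 0.36 & 0.36\\
\multicolumn{4}{c}{(b)}
\end{tabular}\qquad
\begin{tabular}{c|ccc}
 & $A$ & $B$ & $C$\\\hline
$A$ & 8 & 1 & 1\\ $B$ & 1 & 1 & 1\\ $C$ & 1 & 1 & \textbf{10}\\
\multicolumn{4}{c}{(c)}
\end{tabular}
\caption{(a) Payoffs. (b) The two-mode fit under independent exploration. (c) The two-mode fit with one shared bit. Maxima are in bold.}
\label{tab:example}
\end{table}

Under independent exploration, $AB$ is visited eight times as often as $CC$. Placing the modes on $\{AA,AB\}$, $\{AA,CC\}$ or $\{AB,CC\}$ gives mean squared errors of about $0.96$, $3.02$ and $12.15$. The fit ignores the optimum and $AA$ remains greedy.

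With a shared bit, $AB$ and $CC$ are visited equally often. The three errors become about $2.86$, $1.40$ and $10.06$, and the fit finds the optimal action and its exact value.

\section{Related Work}

The closest work is MAVEN \citep{maven}, from which we take the question and the idea of combining a shared latent variable with monotonic modes. Committed exploration with ensembles was developed earlier for a single agent \citep{osband}. Rashid et al.\ \citep{wqmix} study the QMIX projection and repair it by reweighting the loss. Wang et al.\ \citep{wang} formalise factored fitted $Q$-iteration. They show that additive classes can diverge off-policy and that the complete class, which QPLEX \citep{qplex} and QFIX \citep{qfix} aim to realise, converges to the optimum. Theorem~\ref{thm:off} shows that such a guarantee cannot survive a restriction to networks of subexponential size that can output zero.

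Wan et al.\ \citep{gvr} and Tao et al.\ \citep{tao} analyse the stable greedy actions of particular factorisations. Tao et al.\ use the shared-bit visitation, under the name centralised $\epsilon$-greedy, to obtain strict improvement with clipped targets and an auxiliary joint critic. The same two-level frequencies appear in the proof of the $\epsilon$-greedy theorem of \citep{maven}. Jo et al.\ \citep{s2q} let each of several monotonic functions retain one good joint action, again guided by an unconstrained critic. The ingredients of Algorithm~\ref{alg} therefore have precedents. Our contribution is the lower bounds for arbitrary classes, the exact count of modes, and the resulting separation.

Zhang et al.\ \citep{mesa} show that $\epsilon$-greedy data can be worse than uniform data for a particular model of a climb game. Banerjee and Gopalan \citep{banerjee} study the instances on which a given misspecified model still acts optimally, whereas we ask which models do so on all instances. Exponential lower bounds for a single agent typically concern samples \citep{du,dann} or value functions that vary intricately with the state \citep{dong}. Our games have at most two states and unlimited data, and a class of linear size solves all of them once the exploration is changed.

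\section{Conclusion and Future Work}

For off-policy fitted $Q$-iteration with unlimited data, the failure that Mahajan et al.\ found in QMIX affects every compact value class that contains the zero function. Independent exploration forces exponential size, while one shared bit and two monotonic modes give exact optimality.

Several questions remain. Theorem~\ref{thm:upper} concerns a pooled least-squares fit under full observability, and is not a convergence proof for MAVEN's mutual-information objective. It also says nothing about sample efficiency, since finding a single rewarded joint action takes order $k^n$ trials for any method. We do not know whether every compact class has a game in which on-policy learning fails permanently, or whether the rate in Theorem~\ref{thm:off} is sharp for $k\ge3$ as $\epsilon\to0$.

\appendix
\section{Proofs}

\subsection{Preliminaries}

Write $\|\cdot\|$ for the unweighted Euclidean norm on $\mathbb{R}^{\UU}$. If $(g,b)$ is a $\kappa$-fit of $Q$ under $\mu$, the triangle inequality gives
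\begin{equation}\label{eq:stable}
|g-f|_\mu\le\lambda\,|Q-f|_\mu\qquad\text{for every }f\in\F .
\end{equation}
For every $x\in\mathbb{R}^{\UU}$, the definitions give
\begin{equation}\label{eq:norms}
\|x\|_\infty\le\|x\|\le|x|_\mu,\qquad \|x\,\one_{\UU\setminus L_\mu}\|\le|x|_\mu/K .
\end{equation}

\begin{lemma}\label{lem:reduce}
Let $0<\Delta\le1/2$, and suppose that $\F$ is not $\Delta$-accurate on $\E$. For every $\kappa$-fitting rule $\Pi$ there are $\mu\in\E$ and a short game in which \eqref{eq:fqi}, run with $\mu$ throughout, has relative loss at least $\Delta/3$ for all $t\ge2$ and all initial values.
\end{lemma}
\begin{proof}
Choose $Q\in[-1,1]^{\UU}$ and $\mu\in\E$ such that $(g,b)=\Pi(Q,\mu)$ is not $\Delta$-accurate. Put $V=\max Q$ and $\hat V=g(b)$. If $Q(b)<V-\Delta$, use the matrix game $Q$.

Otherwise $|\hat V-V|>\Delta$. Let $\xi=V+\frac\Delta2\,\mathrm{sign}(\hat V-V)$ and $G=|\hat V-\xi|>\Delta/2$. Fix $v\in\UU$, and let $R$ equal $\hat V$ at $v$ and $\xi$ elsewhere. If the greedy action of $\Pi(R,\mu)$ does not maximise $R$, use the matrix game $R$. The relative loss there is at least $G/(1+\Delta/2+G)\ge\Delta/3$.

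In the remaining case, use a game with initial state $s_0$ and second state $s_1$. At $s_0$, action $v$ gives reward zero and leads to $s_1$, and every other action ends the game with reward $\xi$. At $s_1$ the agents play $Q$. For all $t\ge1$ we have $V_t(s_1)=\hat V$, so the target at $s_0$ is $R$ and the learner picks one of its maximisers.

If $\hat V>V$, the learner enters $s_1$ and earns at most $V$, although $\xi=V+\Delta/2$ was available. If $\hat V<V$, it stops and earns $V-\Delta/2$, although $V$ was available. Rewards are at most $1+\Delta/2$ in absolute value, so the relative loss is at least $\Delta/3$.
\end{proof}

\begin{lemma}\label{lem:mono}
If $f$ is monotonic, every nonempty set $H=\{f>\theta\}$ is connected under single-agent changes of action. If $u,w\in H$, then $|H|\ge2^{d(u,w)/2}$.
\end{lemma}
\begin{proof}
Let $v^i$ maximise the utility of agent $i$. Replacing any coordinates of a member of $H$ by those of $v$ cannot decrease $f$. Hence each $u\in H$ is joined to $v$ inside $H$, and $|H|\ge2^{d(u,v)}$. One of $d(u,v)$ and $d(w,v)$ is at least $d(u,w)/2$.
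\end{proof}

\subsection{Uneven visitation}\label{app:uneven}

Assume the hypotheses of Theorem~\ref{thm:uneven} and fix an admissible $T$. If there is none, the theorem is trivial. Put $h=1/(2\lambda)$. Since $\lambda\ge2$,
\begin{equation}\label{eq:consts}
h\le\frac14,\qquad \Delta=\frac{h}{60\lambda^2}\le\frac h{240},\qquad \frac1K\le\frac TK\le\frac\Delta4\le\frac{h^2}{200}.
\end{equation}

\begin{lemma}[Recording one action]\label{lem:write}
Let $f\in\F$ satisfy $\|f\|_\infty\le0.9$ and $M:=\max f\in[0.9h,1.1h]$. Let $\mu\in\E$ satisfy $\|f\,\one_{L_\mu}\|\le h/10$, and let $\mu(u)=\mu_{\min}$. Then some $f'\in\F$ satisfies
\[
|f'-f|_\mu\le\frac34,\qquad f'(u)\ge\frac{3h}4,\qquad|\max f'-M|\le\frac1K .
\]
\end{lemma}
\begin{proof}
Write $L=L_\mu$, and note that $u\in L$.

\emph{Raising.} Let $Q$ equal $f$ except that $Q(u)=M+2\Delta$. Then $Q\in[-1,1]^{\UU}$ and
\[
|Q-f|_\mu=M+2\Delta-f(u)\le\frac{5h}4 .
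\]
Take a $\Delta$-accurate fit $(g,b)$ of $Q$. Only $u$ is within $\Delta$ of optimal, so $b=u$. Accuracy and \eqref{eq:stable} give
\[
M+\Delta\le g(u)=\max g\le M+3\Delta,\qquad |g-f|_\mu\le\frac58 .
\]
By \eqref{eq:norms}, $|g|\le h/10+5/8$ on $L$ and $|g|\le0.9+1/K$ off $L$. Thus $\|g\|_\infty\le1$.

\emph{Clipping.} Let $Q'=\min\{g,M-2\Delta\}$ on $L$ and $Q'=g$ off $L$, so that $Q'\in[-1,1]^{\UU}$. At any $w$ with $Q'(w)\ne g(w)$,
\[
0<g(w)-Q'(w)\le5\Delta,\qquad g(w)-f(w)\ge M-2\Delta-\frac h{10}\ge\frac{3h}4 .
\]
Hence $|Q'-g|\le\frac{20\Delta}{3h}|g-f|$ pointwise, and so $|Q'-g|_\mu\le\frac{25}{3}\lambda\Delta$. Take a $\Delta$-accurate fit $(f',b')$ of $Q'$. By \eqref{eq:stable},
\[
|f'-g|_\mu\le\frac{25}3\lambda^2\Delta\le0.15h .
\]
It follows that $f'(u)\ge M-0.15h\ge3h/4$ and $|f'-f|_\mu\le5/8+0.15h\le3/4$.

\emph{The maximum.} Let $w_0$ maximise $f$. Since $M>h/10$, we have $w_0\notin L$. Therefore $Q'(w_0)=g(w_0)\ge M-1/K>M-\Delta$. Accuracy gives $Q'(b')>M-2\Delta$, which forces $b'\notin L$. Off $L$ we have $|f'-f|\le1/K$ by \eqref{eq:norms}. Hence
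\[
M-\frac1K\le f'(w_0)\le\max f'=f'(b')\le M+\frac1K .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uneven}]
For each $\mu\in\E$, fix a least visited action $u(\mu)$. We construct a tree of depth $T$. A node at depth $t$ is a sequence $(u_1,\dots,u_t)$ of joint actions, labelled by a function $f_t\in\F$ with
\begin{equation}\label{eq:inv}
\begin{aligned}
\|f_t\|^2&\le t+1, & \|f_t\|_\infty&\le0.8+t/K,\\
|\max f_t-h|&\le\Delta+t/K,\qquad & f_t(u_j)&\ge3h/4-t/K\quad(j\le t).
\end{aligned}
\end{equation}
For the root, pick any $\mu\in\E$ and let $f_0$ be a $\Delta$-accurate fit of $h\one_{u(\mu)}$. Applying \eqref{eq:stable} with $0\in\F$ gives $\|f_0\|\le\lambda h=1/2$. Accuracy gives $|\max f_0-h|\le\Delta$.

Consider a node at depth $t<T$, and draw $\mu$ from the distribution that witnesses unevenness. By \eqref{eq:consts},
\[
\mathbb{E}\,\|f_t\one_{L_\mu}\|^2\le\frac{\|f_t\|^2}{K}\le\frac TK\le\frac{h^2}{200}.
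\]
By Markov's inequality, $\|f_t\one_{L_\mu}\|\le h/10$ with probability at least $1/2$. Also $\Pr[u(\mu)=w]\le\Pr[w\in L_\mu]\le1/K$ for every $w$. Therefore $u(\mu)$ takes at least $K/2$ distinct values on this event. For each such value $u_{t+1}$, choose one corresponding $\mu$ in the event and apply Lemma~\ref{lem:write} to obtain $f_{t+1}$. The remaining hypotheses of the lemma follow from \eqref{eq:consts} and \eqref{eq:inv}.

We check \eqref{eq:inv} for $f_{t+1}$. Let $x=f_{t+1}-f_t$. Then $\|x\|\le3/4$, and the part of $x$ outside $L_\mu$ has norm at most $1/K$. Splitting $\langle f_t,x\rangle$ over $L_\mu$ and its complement gives
\[
\|f_{t+1}\|^2\le\|f_t\|^2+2\Big(\frac h{10}\cdot\frac34+\frac{\sqrt T}K\Big)+\frac9{16}\le\|f_t\|^2+1 .
\]
On $L_\mu$ we have $|f_{t+1}|\le h/10+3/4\le0.8$, and entries off $L_\mu$ move by at most $1/K$. This gives the bound on $\|f_{t+1}\|_\infty$. Each earlier $u_j$ has $f_t(u_j)>h/10$, so it lies off $L_\mu$ and loses at most $1/K$. The bounds on $\max f_{t+1}$ and $f_{t+1}(u_{t+1})$ come from the lemma.

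The tree thus has at least $(K/2)^T$ distinct sequences at depth $T$. For each of them, the set $H=\{f_T>h/2\}$ contains $u_1,\dots,u_T$, and
\[
|H|\le\frac{4(T+1)}{h^2}\le32\lambda^2T .
\]
A given set $H$ accounts for at most $|H|^T$ sequences. Hence at least $(K/(64\lambda^2T))^T$ distinct sets occur.

This number is at least $2^T$, because $K/T\ge480\lambda^3$. By the Sauer--Shelah lemma, a family of subsets of $\UU$ with VC dimension $d$ has at most $(N+1)^d$ members. Taking $T=\lfloor\Delta K/4\rfloor$ gives the bound on $\dim\F$.
\end{proof}

\subsection{Independent visitation}\label{app:off}

\begin{proof}[Proof of Theorem~\ref{thm:off}]
Let $\theta$ attain $c=c(k,\rho)$, and put $K=e^{cn}$. Since $\mu_a$ is a product distribution, $\mu_a(w)/\min\mu_a\ge\rho^{-A(w,a)}$. Since $K^2\le\rho^{-\theta n}$, membership $w\in L_{\mu_a}$ implies $A(w,a)<\theta n$. For uniformly random $a$, the variable $A(w,a)$ is binomial with parameters $n$ and $1/k$. The Chernoff bound gives
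\[
\Pr[w\in L_{\mu_a}]\le e^{-n\,\mathrm{KL}(\theta\|1/k)}\le1/K .
\]
So the family $\{\mu_a\}$ is $K$-uneven, for every $n$.

By Lemma~\ref{lem:reduce}, it suffices to show that $\F$ is not $\Delta$-accurate on this family for $\Delta=1/(120\lambda^3)$. Suppose that it is. Theorem~\ref{thm:uneven} then gives $\dim\F>e^{c'n}$ for large $n$, which contradicts the first alternative.

Now suppose that $\F\subseteq\M_m$. By Lemma~\ref{lem:mono}, each set counted in Theorem~\ref{thm:uneven} has at most $m$ connected components. It has at most $\ell=\lfloor32\lambda^2T\rfloor$ elements. By traversing a spanning tree of each component, we can describe it by $m$ starting points and a word of length $2\ell$. Each letter either sets one agent's action or jumps to the next starting point. Short words are padded with moves that change nothing. There are thus at most $N^m(nk+1)^{2\ell}$ such sets, and
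\[
N^m\ge\Big(\frac{K}{64\lambda^2T\,(nk+1)^{64\lambda^2}}\Big)^T .
\]
Take $T=\lfloor e^{c''n}\rfloor$ with $c'<c''<c$. For large $n$ this choice is admissible and the right-hand side is at least $2^T$. Hence $m\ge T/\log_2N>e^{c'n}$, which contradicts the second alternative.
\end{proof}

\subsection{On-policy visitation}\label{app:on}

Here the visitation is centred on the maximiser of the current function, so we must route that maximiser through $\UU$ without erasing earlier records.

\begin{proof}[Proof of Theorem~\ref{thm:on}]
Suppose that neither (a) nor (b) holds. Put $D=\lceil e^{c_0n}\rceil$ and $\tau=1/(40D)$. For large $n$ we have $2\lambda\epsilon^{n/20}\le\tau$. We show that $\dim\F\ge D$.

\emph{One move.} For joint actions $a$ and $u$, call $w$ \emph{protected} in the move $a\to u$ if $A(w,a)\ge A(u,a)+n/10$. Suppose that $a$ maximises $f\in\F$, that $A(u,a)\le3n/10$, and that $\max f-f(u)\le1.2$. We claim that some $g\in\F$ is maximised at $u$ and satisfies
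\begin{equation}\label{eq:move}
|\max g-\max f|\le\tau,\qquad|g(w)-f(w)|\le\tau\quad\text{for all protected }w .
\end{equation}

Choose $0<\sigma<\tau$ with $\sigma^2\mu_a(a)\le\mu_a(u)$. Let $Q$ equal $f$ except that $Q(a)=\max f+\sigma$ and $Q(u)=\max f+\tau$. Let $(g,b)=\Pi(Q,\mu_a)$. As (a) fails, $b\ne a$. As (b) fails, $Q(b)\ge Q(a)$. Hence $b=u$.

We have $\sum_w\mu_a(w)(Q(w)-f(w))^2\le4\mu_a(u)$. By \eqref{eq:stable}, every protected $w$ satisfies
\[
|g(w)-f(w)|\le2\lambda\sqrt{\mu_a(u)/\mu_a(w)}\le2\lambda\epsilon^{n/20}\le\tau .
\]
The action $a$ is protected, so $\max g\ge\max f-\tau$.

It remains to show that $g(u)\le Q(u)$. If not, choose $\xi$ with $Q(u)<\xi<g(u)$ and consider the following short game. At $s_0$, action $a$ ends the game with reward $\xi$, action $u$ leads with reward zero to the matrix game $Q$, and all other actions end the game with reward $\xi-1$. The policy that plays $a$ at both states has return $\xi$. In a round started from this policy, the target at $s_0$ has $u$ as its unique best action and $a$ as its unique second best. Viewing this target as a matrix game, the failure of (a) and (b) again forces the rule to choose $u$. The new policy has return $Q(u)<\xi$, so (b) holds, a contradiction. This proves \eqref{eq:move}.

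\emph{A code.} Relabel the actions so that $\{0,1\}\subseteq U$ and $v=0^n$. Write $\bar x$ for the complement of $x\in\{0,1\}^n$. Split the agents into halves of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Let $x_0=v$, and draw $x_1,\dots,x_D$ independently and uniformly from $\{0,1\}^n$.

By Hoeffding's inequality, the distance between two given words on a given half lies outside $[n/5,3n/10]$ with probability at most $e^{-(1-o(1))n/100}$. Since $2c_0<1/100$, for large $n$ we can fix words for which all these distances lie in that interval.

Let $f_0\in\F$ be $\one_v$ or $A(\cdot,v)/n$. In both cases $0\le f_0\le1$, $f_0(x_0)=1$, and $f_0(x_i)\le0.6$ for $i\ge1$.

\emph{The route.} Let $I=\{i_1,\dots,i_\ell\}$ be any subset of $\{1,\dots,D\}$, and put $i_0=0$. For $0\le j\le2\ell$, let $p_j$ consist of the first half of $x_{i_{\lceil j/2\rceil}}$ and the second half of $x_{i_{\lfloor j/2\rfloor}}$. Thus $p_{2j}=x_{i_j}$. Let $P$ be the set of all the $p_j$ and all the $x_i$. Distinct members of $P$ are at distance between $n/5$ and $3n/5$. Moreover,
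\[
d(p_j,p_{j+1})\le3n/10,\qquad d(p_i,p_j)\ge2n/5\quad\text{when }|i-j|\ge2 .
\]
Starting from $f_0$, make the moves
\[
p_0\to\bar p_1\to p_1\to\bar p_2\to p_2\to\dots\to\bar p_{2\ell}\to p_{2\ell}.
\]
Each move protects every member of $P$ other than its destination, and every $\bar p_i$ that is a later destination:
\begin{itemize}
\item In $p_j\to\bar p_{j+1}$, the destination has $d(p_j,p_{j+1})\le3n/10$ agreements with $p_j$. Members of $P$, and the points $\bar p_i$ with $i\ge j+2$, have at least $2n/5$.
\item In $\bar p_j\to p_j$, the destination has no agreements with $\bar p_j$. Other members of $P$ have at least $n/5$, and the points $\bar p_i$ have at least $2n/5$.
\end{itemize}

There are at most $4D$ moves, and $4D\tau=0.1$. By induction using \eqref{eq:move}, the maximum after $t$ moves is within $t\tau$ of $1$, and each future destination has value at least $-t\tau$. The condition $\max f-f(u)\le1.2$ therefore holds at every move.

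If $x_i$ is reached at move $t$, its value is then at least $1-t\tau$, and it loses at most $\tau$ in each later move. The final function is thus at least $0.9$ at $x_i$ for $i\in I$. For $i\in\{1,\dots,D\}\setminus I$, the point $x_i$ is always protected and ends with value at most $0.7$. Hence the sets $\{f>0.8\}$ shatter $\{x_1,\dots,x_D\}$, contradicting $\dim\F<e^{c_0n}$.
\end{proof}

\subsection{Sufficiency of $Z+1$ modes}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The class is a finite union of closed convex cones, so least-squares fits exist. If $Q$ is constant, then $g=Q$ and the claim holds. Assume otherwise, and put $M=\max Q$.

Write $g=\beta+\sum_{v\in S}c_v\one_v$ with $|S|=Z+1$ and $c_v\ge0$, padding with zero coefficients if necessary. Optimality of the coefficients gives $g(v)=\max\{\beta,Q(v)\}$ on $S$. The mean squared error is therefore
\[
\sum_u\mu(u)(Q(u)-\beta)^2-\sum_{v\in S}G(v),\qquad G(v)=\mu(v)\,\max\{Q(v)-\beta,0\}^2 .
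\]
Optimality of $S$ now implies that $G(v)\ge G(u)$ for all $v\in S$ and $u\notin S$.

We have $\beta<M$, since otherwise $g$ is the constant $\beta$ and the constant $\mathbb{E}_\mu Q$ is strictly better. We also have $\beta\ge\min Q$, since otherwise $\max\{g,\min Q\}\in\Sp_{Z+1}$ is strictly better, as $S\ne\UU$.

Let $u^*$ maximise $Q$. If $u^*\in S$, then $\max g=M$. If not, use $|S|>Z$ to choose $v\in S$ with $\mu(v)\le(1+\eta)^2\mu_{\min}$. From $G(v)\ge G(u^*)\ge\mu_{\min}(M-\beta)^2$ we obtain
\[
g(v)-\beta=Q(v)-\beta\ge\frac{M-\beta}{1+\eta}>0 .
\]
In both cases $\max g>\beta$ and $\max g\ge M-\eta(M-\min Q)$. The first inequality forces $b\in S$ and $g(b)=Q(b)$, which proves the stated bound.

A $Z$-committed visitation satisfies the hypothesis with $\eta=0$. Then $V_{t+1}(s)=\max_uy_t(s,u)$, and $\pi_{t+1}(s)$ attains this maximum. This is value iteration, so $y_t\to Q^*$ in discounted and finite-horizon games. There are finitely many states and actions, so for large $t$ every maximiser of $y_t(s,\cdot)$ also maximises $Q^*(s,\cdot)$.
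\end{proof}

\subsection{Insufficiency of $Z$ modes}\label{app:modes}

\begin{proof}[Proof of Theorem~\ref{thm:modes}]
Here $\lambda=2$. Put $h=5^{-(Z+1)}$ and $\Delta=h/4$. By Lemma~\ref{lem:reduce}, it suffices to show that $\F$ is not $\Delta$-accurate on the visitations \eqref{eq:committed} with the given $\epsilon$. Suppose that it is.

Choose $u_0,\dots,u_Z$ at pairwise distance $2\lfloor n/(Z+1)\rfloor$, by changing a fixed joint action on disjoint blocks of agents. Put
\[
r_j=\frac{h(5^j-1)}2,\qquad W=\sqrt{\frac{(1-\epsilon)N}{\epsilon Z}},
\]
and note that $r_{Z+1}\le1/2$. Starting from $f_0=0$, we construct functions $f_j\in\F$ with $\|f_j\|\le r_j$.

At stage $j\in\{0,\dots,Z\}$, let $\nu$ be uniform on $\{u_0,\dots,u_{j-1}\}$, or concentrated on $u_1$ if $j=0$. Then $\mu(u_j)=\mu_{\min}$, and $\mu(u_i)\ge W^2\mu_{\min}$ for $i<j$. Let $Q$ equal $f_j$ except that $Q(u_j)=r_j+h$. Then $Q\in[-1,1]^{\UU}$, and $u_j$ is the only action within $\Delta$ of optimal. A $\Delta$-accurate fit $f_{j+1}$ of $Q$ therefore has $f_{j+1}(u_j)\ge3h/4$. By \eqref{eq:stable},
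\[
|f_{j+1}-f_j|_\mu\le2(2r_j+h)=r_{j+1}-r_j .
\]
Thus $\|f_{j+1}\|\le r_{j+1}$, and the value at each $u_i$ with $i<j$ changes by at most $(r_{j+1}-r_j)/W$.

For each $u_i$ these changes total at most $1/(2W)$, which is less than $h/4$ for large $n$. So $f=f_{Z+1}$ exceeds $h/2$ at all of $u_0,\dots,u_Z$. Since $\|f\|\le1/2$, the set $\{f>h/2\}$ has at most $h^{-2}$ elements.

But $f$ is a maximum of $Z$ modes, so one mode exceeds $h/2$ at two of the $u_j$. Lemma~\ref{lem:mono} then gives $2^{\lfloor n/(Z+1)\rfloor}\le h^{-2}$, which is false for large $n$.
\end{proof}

\end{document}
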